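# Set systems: order types, non-monotone continuous deformations, and Littlestone dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order type of a set system, introduced by Akama, is the rank of a game in which Teacher refutes Learner with positive examples. We ask how large an order type is needed to produce a given set system by a continuous function, not necessarily monotone, that queries a bounded number of input bits for each output bit. Finite order types produce only set systems of finite Littlestone dimension. We prove that, for set systems of Littlestone dimension $d$ over a countable set, the order type needed in the worst case is exactly
$$\omega\cdot\lfloor d/3\rfloor+(d \bmod 3).$$
Thus finite order types suffice up to dimension two and fail at dimension three. The bound is attained with $2d$ queries. If any ordinal is acceptable, exactly $d$ queries are needed in the worst case. Over $N$ points, with any fixed number $k\ge2$ of queries, dimension three already forces order type $\Theta(\log N)$, which is enough for every set system of polynomial size.

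## 1. Introduction

A set system over $X$ is a family $\mathcal L\subseteq P(X)$. Computational learning theory regards it as a class of possible targets, and offers two measures of its difficulty that concern us here.

- The *order type* $\dim\mathcal L$ of Akama [1] measures how long Teacher can go on refuting Learner's hypotheses by positive examples. It is an ordinal exactly when $\mathcal L$ has *finite elasticity* [13, 17]. We then call $\mathcal L$ an FESS.
- The *Littlestone dimension* $\operatorname{Ldim}\mathcal L$ is the optimal mistake bound of an online learner who receives both positive and negative examples [10].

Akama viewed $P(X)$ as a Cantor space and proved that monotone continuous functions preserve finite elasticity. For functions of bounded nondeterminism, he estimated the growth of finite order types by Ramsey numbers. The sequel [2] keeps monotonicity and drops continuity.

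Dropping monotonicity leads in [1, Sect. 4] to a counterexample. The system $\mathit{Singl}=\{\{n\}\,;\,n\in\mathbb N\}$ has order type 1, but its elementwise complement is not an FESS. The example can also be read in the other direction: a set system with no ordinal order type may be a very simple deformation of one with a small order type. This suggests measuring a set system by the least order type from which it can be produced.

**Definition 1.** A function $\mathfrak O:P(Y)\to P(X)$ is a *$k$-query function* if for each $x\in X$ there is a Boolean formula $B_x$, with at most $k$ variables from $Y$, such that $x\in\mathfrak O(M)$ iff the indicator of $M$ satisfies $B_x$. Negations and constants are allowed. If $\mathcal L\subseteq\mathfrak O[\mathcal M]$ for such a function, we call $\mathcal M$ a *$k$-query source* of $\mathcal L$. Put
$$\delta_k(\mathcal L):=\min\{\dim\mathcal M\;;\;\mathcal M\text{ is a closed $k$-query source of }\mathcal L\},\qquad \delta(\mathcal L):=\min_k\delta_k(\mathcal L).$$
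The value is $\infty$ if no such source is an FESS.

Here "closed" refers to the Cantor topology. On closed domains the continuous functions are exactly those given by Boolean formulas. The convention affects $\delta_k$ by at most one, and does not affect finite or limit values (Remark 1).

The bound on the number of queries is essential. Run an optimal online learner for $\mathcal L\subseteq P(\mathbb N)$ on the points $0,1,2,\dots$. A target is determined continuously by the set of places where the learner errs (cf. [5]). So, with unboundedly many queries, every such system of Littlestone dimension $d$ comes from the system of sets of size at most $d$, which has order type $d$.

If $\delta(\mathcal L)$ is finite, then so is $\operatorname{Ldim}\mathcal L$ (Corollary 1). This raises four questions.

**Question 1.** Does every set system of finite Littlestone dimension have finite $\delta$?

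**Question 2.** What is the least order type that suffices for Littlestone dimension $d$?

**Question 3.** How does the required order type grow over finite sets?

**Question 4.** How many queries are needed if any FESS may serve as the source?

The answer to Question 1 is no. Our main theorem answers Question 2 over countable sets, the usual setting of language learning.

**Theorem 1.** *Let $d=3m+r$, where $m\ge0$ and $0\le r\le 2$.*

1. *Every set system $\mathcal L$ over a countable set with $\operatorname{Ldim}\mathcal L\le d$ satisfies $\delta_{2d}(\mathcal L)\le\omega\cdot m+r$.*
2. *Some set system $\mathcal H_d$ over a countable set satisfies $\operatorname{Ldim}\mathcal H_d=d$ and $\delta(\mathcal H_d)=\omega\cdot m+r$.*

The worst cases for $d=0,1,2,\dots$ are therefore
$$0,\ 1,\ 2,\quad \omega,\ \omega+1,\ \omega+2,\quad \omega\cdot2,\ \omega\cdot2+1,\ \dots$$

For Question 3, dimension three is already as bad as a system of polynomial size can be.

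**Theorem 2.** *Every set system $\mathcal L$ over $N\ge1$ points satisfies $\delta_2(\mathcal L)\le4\log_2(N\cdot\#\mathcal L)+6$. For fixed $k\ge2$ and $d\ge3$, the maximum of $\delta_k(\mathcal L)$ over the systems on $N$ points with $\operatorname{Ldim}\mathcal L\le d$ is $\Theta(\log N)$.*

Question 4 also has an exact answer.

**Theorem 3.** *Every set system over a countable set with Littlestone dimension at most $d$ has $\delta_d\le\omega\cdot d$. For each $d\ge1$, some such system has $\delta_{d-1}=\infty$.*

The closest earlier work we know is in model theory. There finite Littlestone dimension is stability of a formula [6], and finite order type corresponds to Srour's notion of an *equation*. Hrushovski and Srour [9] constructed a stable theory with a formula that is not a Boolean combination of equations. Further examples are in [11] and in [14], which also treats Sela's example of the free group. These results concern the equations definable in a given language, whereas our sources are arbitrary and may have infinite order type. We borrow from the coloured pseudospaces of [9, 11] the idea of an incidence that is typical on one line and exceptional on another. To defeat arbitrary sources we combine it with an amalgamation of many copies, in the spirit of the partite construction [15].

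In learning theory, Helmbold, Sloan and Warmuth [8] studied nested differences of intersection-closed classes. Corollary 2 shows that such differences, with bounded depth and finite order type, do not cover all classes learnable with three mistakes.

For $d\le2$, Theorem 1(1) holds over every set. For $d\ge3$ we leave the uncountable case open.

Section 2 fixes notation. Section 3 expresses $\delta_k$ as a rank computed inside $\mathcal L$. Section 4 proves the upper bound of Theorem 1. Section 5 constructs the examples of dimension three and proves Theorem 2. Section 6 combines these examples to finish Theorem 1. The proof of Theorem 3 is in Appendix A.

## 2. Preliminaries

Set systems are nonempty, except for the subfamilies defined next. For a point $x$ and a finite set $F$, put
$$\mathcal L[x]:=\{L\in\mathcal L\;;\;x\in L\},\qquad \mathcal L[F]:=\{L\in\mathcal L\;;\;F\subseteq L\}.$$
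We call $\mathcal L[x]$ and $\mathcal L\setminus\mathcal L[x]$ the two *sides* of $x$ in $\mathcal L$. Symmetric difference is written $\triangle$.

### 2.1. Order types and finite elasticity

In a well-founded tree of finite sequences, the rank of a node is the least ordinal above the ranks of its immediate extensions. The rank of the tree is that of its root. An ill-founded tree has rank $\infty$, which exceeds every ordinal.

The natural sum $\oplus$ of ordinals is strictly increasing in each argument, and
$$(\omega\cdot a+b)\oplus(\omega\cdot a'+b')=\omega\cdot(a+a')+(b+b')\qquad(a,a',b,b'\in\mathbb N).$$

**Definition 2** ([1])**.** A *production sequence* of $\mathcal M$ is a sequence $\langle(t_0,M_1),\dots,(t_{n-1},M_n)\rangle$ with
$$\{t_0,\dots,t_{i-1}\}\subseteq M_i\in\mathcal M\quad(1\le i\le n),\qquad t_i\notin M_i\quad(1\le i<n).$$
The rank of the tree of production sequences is $\dim\mathcal M$. The system $\mathcal M$ is an FESS if $\dim\mathcal M<\infty$.

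The following property is well known.

**Lemma 1.** *Every member $M$ of an FESS $\mathcal M$ has a finite subset $C_M$ such that all members of $\mathcal M[C_M]$ include $M$.*

*Proof.* Otherwise $M$ is nonempty. Start with any $t_0\in M$, and repeatedly choose $M_i\in\mathcal M[\{t_0,\dots,t_{i-1}\}]$ and $t_i\in M\setminus M_i$. This gives an infinite branch of the tree. ∎

### 2.2. Littlestone dimension

Put $\operatorname{Ldim}\emptyset=-1$. Every nonempty $\mathcal L$ has $\operatorname{Ldim}\mathcal L\ge0$. For $d\ge0$, we have $\operatorname{Ldim}\mathcal L\ge d+1$ iff both sides of some point have dimension at least $d$. Equivalently, $\operatorname{Ldim}\mathcal L$ is the greatest depth of a *shattered tree*: a complete binary tree of membership questions in which each path is followed by some member of $\mathcal L$.

Below, "dimension" always means Littlestone dimension. A family has dimension at most 0 iff it has at most one member. A shattered tree mentions finitely many points, so topological closure does not change the dimension. Since VC dimension is at most Littlestone dimension, the Sauer–Shelah lemma gives the following.

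**Proposition 1** ([10, 16])**.** *A set system of dimension at most $d$ over $N$ points has at most $(N+1)^d$ members.*

## 3. Order types of sources and ranks of tests

A query to a source divides the members of $\mathcal L$ according to its answer. We work directly with these divisions.

**Definition 3.** Let $\mathcal U$ be a family of subsets of a set $I$. Its members are called *tests*. A test $U$ *cuts* $W\subseteq I$ if $\emptyset\ne W\cap U\ne W$. For nonempty $W$, a *cutting sequence* is a sequence of tests $U_1,\dots,U_n$ with
$$W\supsetneq W\cap U_1\supsetneq\dots\supsetneq W\cap U_1\cap\dots\cap U_n\ne\emptyset.$$
Let $\operatorname{rk}_{\mathcal U}(W)$ be the rank of the tree of cutting sequences. When it is an ordinal,
$$\operatorname{rk}_{\mathcal U}(W)=\sup\{\operatorname{rk}_{\mathcal U}(W\cap U)+1\;;\;U\in\mathcal U\text{ cuts }W\}.$$
A family $\mathcal U\subseteq P(\mathcal L)$ *$k$-generates* $\mathcal L$ if every $\mathcal L[x]$ is a Boolean combination of at most $k$ tests from $\mathcal U$.

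**Lemma 2.**

1. *$\operatorname{rk}_{\mathcal U}(W)$ is monotone in $W$. For a map $f:J\to I$ with $J\neq\emptyset$, the rank of $J$ for the tests $f^{-1}[U]$, $U\in\mathcal U$, is at most $\operatorname{rk}_{\mathcal U}(I)$.*
2. *$\operatorname{rk}_{\mathcal U\cup\mathcal V}(W)\le\operatorname{rk}_{\mathcal U}(W)\oplus\operatorname{rk}_{\mathcal V}(W)$, if both ranks on the right are ordinals.*
3. *A nonempty set covered by finitely many sets of finite rank has finite rank.*

*Proof.* (1) A cutting sequence for a subset of $W$ is one for $W$. A cutting sequence for $J$ is the inverse image of one for $I$.

(2) A cut lowers one summand and does not raise the other. Use induction on the natural sum.

(3) Along a sequence of intersections with tests, the trace on a set of finite rank $D$ changes at most $D+1$ times. Every cut changes one of the finitely many traces. ∎

**Proposition 2.** *$\delta_k(\mathcal L)=\min\{\operatorname{rk}_{\mathcal U}(\mathcal L)\;;\;\mathcal U\text{ $k$-generates }\mathcal L\}$.*

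*Proof.* Let $\mathcal U$ $k$-generate $\mathcal L$. Constants are allowed, so we may assume $\mathcal L\notin\mathcal U$. Put $M_L:=\{U\in\mathcal U\,;\,L\in U\}$, and let $\mathcal M$ be the closure of $\{M_L\,;\,L\in\mathcal L\}$ in $P(\mathcal U)$. The Boolean combinations expressing the sets $\mathcal L[x]$ define a $k$-query function that sends $M_L$ to $L$.

Consider a production sequence $\langle(U_0,M_1),\dots,(U_{n-1},M_n)\rangle$ of $\mathcal M$. Each $M_i$ is subject to finitely many membership conditions, so some $M_{L_i}$ satisfies the same conditions. Thus $L_i\in U_0\cap\dots\cap U_{i-1}$ for $1\le i\le n$, and $L_i\notin U_i$ for $1\le i<n$. Since also $U_0\ne\mathcal L$, the sequence $U_0,\dots,U_{n-1}$ is a cutting sequence for $\mathcal L$. Hence $\dim\mathcal M\le\operatorname{rk}_{\mathcal U}(\mathcal L)$.

Conversely, let $\mathcal M\subseteq P(Y)$ be a closed FESS with $\mathcal L\subseteq\mathfrak O[\mathcal M]$, where $\mathfrak O$ is a $k$-query function. Put $\mathcal C:=\{\mathcal M[y]\,;\,y\in Y\}$. Choose $f:\mathcal L\to\mathcal M$ with $\mathfrak O(f(L))=L$. The inverse images of the tests in $\mathcal C$ $k$-generate $\mathcal L$. By Lemma 2(1), it suffices to prove $\operatorname{rk}_{\mathcal C}(\mathcal M)\le\dim\mathcal M$.

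For finite $F\subseteq Y$ and $M\in\mathcal M[F]$, define
$$\nu(F,M):=\sup\{\nu(F\cup\{t\},M')+1\;;\;t\notin M,\ M'\in\mathcal M[F\cup\{t\}]\}.$$
Finite elasticity makes this recursion well-founded. A nonempty production sequence with set of points $F$ and last hypothesis $M$ has rank $\nu(F,M)$. Consequently $\nu(\emptyset,M)\le\dim\mathcal M$.

Suppose $\mathcal M[F]\ne\emptyset$. This compact set is covered by the open sets $\mathcal M[C_M]$ of Lemma 1, where $M\in\mathcal M[F]$. So it has finitely many members such that each of its members includes one of them. Enlarging $M$ cannot increase $\nu(F,M)$. Therefore the maximum $\nu(F):=\max_M\nu(F,M)$ exists.

If $\mathcal M[t]$ cuts $\mathcal M[F]$, then some $M\in\mathcal M[F]$ omits $t$, and
$$\nu(F)\ge\nu(F,M)\ge\nu(F\cup\{t\})+1.$$
By induction, $\operatorname{rk}_{\mathcal C}(\mathcal M[F])\le\nu(F)$. Take $F=\emptyset$. ∎

**Remark 1.** Let the FESS $\mathcal M$ be a source that is not necessarily closed. If $\operatorname{rk}_{\mathcal C}(\mathcal M[F])>\alpha$, then $\nu(F,M)\ge\alpha$ for some $M$. Indeed, choose a cut $\mathcal M[t]$ leaving rank at least $\alpha$, choose $M\in\mathcal M[F]$ omitting $t$, and apply induction to $F\cup\{t\}$ and each $\beta<\alpha$. Hence $\delta_k(\mathcal L)\le\operatorname{rk}_{\mathcal C}(\mathcal M)\le\dim\mathcal M+1$. Moreover, closure does not change a finite order type. This justifies the statement after Definition 1.

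**Remark 2.** Closing $\mathcal U$ under finite intersections does not change ranks, since a cut by an intersection can be refined into one or more cuts by tests. So $\delta_k$ is unchanged if a query may ask whether $v\subseteq M$ for a finite set $v$. In this sense our functions include those of nondeterminism at most $k$ in [1].

The next statement is an instance of the closure of online learnability under Boolean combinations (cf. [3]). We include the short proof.

**Corollary 1.** *If $\delta(\mathcal L)$ is finite, then so is $\operatorname{Ldim}\mathcal L$.*

*Proof.* Let $\mathcal U$ $k$-generate $\mathcal L$ with finite rank $D$, and take a shattered tree of depth $t$. The path of a member $L$ is found by at most $kt$ adaptively chosen tests. Let $W$ be the intersection of the tests so far found to contain $L$, starting with $W=\mathcal L$. Predict that the next test $U$ contains $L$ iff $W\subseteq U$.

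Each wrong prediction cuts $W$, so there are at most $D$ of them. Their positions determine the path. Thus $2^t\le\sum_{i\le D}\binom{kt}{i}$, which bounds $t$. ∎

## 4. Sources for set systems of finite Littlestone dimension

We first treat dimensions up to two, over an arbitrary set.

**Lemma 3.** *Let $\operatorname{Ldim}\mathcal L\le d\le2$. There is $\mathcal U\subseteq P(\mathcal L)$ with $\operatorname{rk}_{\mathcal U}(\mathcal L)\le d$ such that one side of every point is a symmetric difference of at most $0$, $1$ or $3$ tests, for $d=0,1,2$ respectively.*

*Proof.* For $d=0$, take no tests. For $d=1$, every point has a side with at most one member, and we take the singleton subsets of $\mathcal L$.

Let $d=2$. Choose for each $x$ a side $S_x$ of dimension at most 1. Splitting $S_x$ by a point $x'$ shows that
$$\#(S_x\cap S_{x'})\le1\quad\text{or}\quad\#(S_x\setminus S_{x'})\le1.\tag{1}$$
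Among the sets $S_x$ with at least two members, choose a maximal family $\mathcal R$ in which distinct sets share at most one member. Let $\mathcal U$ consist of $\mathcal R$ and the singletons. Two distinct tests share at most one member, so the rank is at most 2.

If $\#S_x\le1$, then $S_x$ is empty or a test. Otherwise maximality gives $R\in\mathcal R$ with $\#(R\cap S_x)\ge2$. Applying (1) in both directions, we see that $R\setminus S_x$ and $S_x\setminus R$ have at most one member each. Finally, $S_x=R\,\triangle\,(R\setminus S_x)\,\triangle\,(S_x\setminus R)$. ∎

The next lemma is a Cantor–Bendixson derivative in which isolated points are replaced by neighbourhoods of small dimension. A related drop in dimension appears in [12, Lemma 4].

**Lemma 4.** *Let $\mathcal L\subseteq P(\mathbb N)$ have dimension at most $d$, and let $0\le s<d$. There are a map $\rho:\mathcal L\to P(\mathbb N)$ and pairwise disjoint subsystems of $\mathcal L$, called pieces, such that:*

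1. *every piece has dimension at most $s$;*
2. *$\operatorname{Ldim}\rho[\mathcal L]\le d-s-1$;*
3. *for each $x$, the set $T_x:=\{L\in\mathcal L\,;\,x\in L\,\triangle\,\rho(L)\}$ is covered by finitely many pieces.*

*Proof.* We may assume that $\mathcal L$ is closed, because the conclusion passes from the closure to $\mathcal L$ by restriction. A *cylinder of length $n$* consists of all members of $\mathcal L$ with a given trace on $\{0,\dots,n-1\}$. Cylinders are compact and open, and any two are nested or disjoint. Let the pieces be the maximal nonempty cylinders of dimension at most $s$, and let $\mathcal K$ consist of the members in no piece.

If $\mathcal K$ is empty, finitely many pieces cover $\mathcal L$, and any constant $\rho$ works. Suppose that $\mathcal K$ is nonempty and shatters a tree of depth $t$. The members of $\mathcal L$ following a given path form an open set that meets $\mathcal K$. This set includes a cylinder meeting $\mathcal K$, so it has dimension at least $s+1$. Hence $t+s+1\le d$, that is, $\operatorname{Ldim}\mathcal K\le d-s-1$.

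Put $\rho(L):=L$ for $L\in\mathcal K$. For any other $L$, let $\rho(L)$ be a member of $\mathcal K$ that agrees with $L$ on the longest possible initial segment of $\mathbb N$. A longest segment exists because $L$ lies in a cylinder disjoint from $\mathcal K$.

If the cylinder of length $x+1$ containing $L$ meets $\mathcal K$, then $L\notin T_x$. So $T_x$ lies in the union of the cylinders of length $x+1$ that miss $\mathcal K$. This union is compact and is covered by pieces, which proves (3). ∎

*Proof of Theorem 1(1).* We use Proposition 2 and induction on $m$. The case $m=0$ is Lemma 3. Let $m\ge1$, assume $\mathcal L\subseteq P(\mathbb N)$, and apply Lemma 4 with $s=2$.

For each piece $V$, take the family $\mathcal U_V\subseteq P(V)$ given by Lemma 3. Let $\mathcal V$ consist of all finite unions $U_1\cup\dots\cup U_p$, where $V_1,\dots,V_p$ are distinct pieces and $U_i\in\mathcal U_{V_i}\cup\{V_i\}$. The empty union is allowed.

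The trace of a test from $\mathcal V$ on a piece $V$ is $\emptyset$, $V$, or a member of $\mathcal U_V$. Hence $\operatorname{rk}_{\mathcal V}(V)\le2$. By Lemma 2(3), every nonempty test from $\mathcal V$ has finite rank. Therefore
$$\operatorname{rk}_{\mathcal V}(\mathcal L)\le\omega.$$

By the induction hypothesis, $\rho[\mathcal L]$ is $2(d-3)$-generated by a family of rank at most $\omega\cdot(m-1)+r$. Let $\mathcal U$ consist of the inverse images of its tests under $\rho$. Lemma 2 gives
$$\operatorname{rk}_{\mathcal U\cup\mathcal V}(\mathcal L)\le(\omega\cdot(m-1)+r)\oplus\omega=\omega\cdot m+r.$$

It remains to count queries. Let $W_x\in\mathcal V$ be a finite union of pieces covering $T_x$. Then
$$\mathcal L[x]=(\mathcal L[x]\cap W_x)\ \cup\ \bigl(\{L\,;\,x\in\rho(L)\}\setminus W_x\bigr).$$
On each piece $V$, the set $V[x]$ is a symmetric difference of four members of $\mathcal U_V\cup\{\emptyset,V\}$. The pieces are disjoint, so $\mathcal L[x]\cap W_x$ is a symmetric difference of four members of $\mathcal V$. Altogether $\mathcal L[x]$ needs at most $4+1+2(d-3)\le2d$ tests. ∎

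## 5. Set systems of Littlestone dimension three

In Lemma 3, all exceptional incidences could be corrected by singleton tests. In dimension three we can build arbitrarily long chains of exceptions to exceptions.

**Theorem 4.** *For all integers $k\ge1$ and $D\ge0$, there is a set system $\mathcal G_{k,D}$ over at most $\bigl(2(k+1)^D\bigr)^{9^{k+1}}$ points such that $\operatorname{Ldim}\mathcal G_{k,D}\le3$ and $\delta_k(\mathcal G_{k,D})>D$.*

Fix $k$ and $D$, and put $\kappa:=(k+1)^D$. We construct finite bipartite graphs $G_j$ with parts $X_j,Y_j$. Each edge has a *level* in $\{0,\dots,j\}$, and certain sets of vertices are called *blocks*.

The graph $G_0$ is a single edge of level 0, with no blocks. Given $G_j$, let $E_j$ be its set of edges of level $j$. By Bertrand's postulate, choose a prime $q$ with
$$\kappa\cdot\#E_j<q\le2\kappa\cdot\#E_j.\tag{2}$$
Choose distinct $t_e\in\mathbb F_q$ for $e\in E_j$, and let $A_e\subseteq\mathbb F_q^4$ be the line spanned by $(1,t_e,t_e^2,t_e^3)$. Any four or fewer of these vectors are linearly independent. For the other edges $e$ of $G_j$, put $A_e:=\{0\}$.

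Define $G_{j+1}$ as follows.

- Its parts are $X_j\times\mathbb F_q^4$ and $Y_j\times\mathbb F_q^4$.
- The vertices $(x,h)$ and $(y,h')$ are adjacent iff $e=xy$ is an edge of $G_j$ and $h'-h\in A_e$. This edge has the level of $e$ if $h=h'$, and level $j+1$ otherwise. Thus each $h$ determines a *copy* of $G_j$.
- Its blocks are the blocks of the copies, together with the *new blocks* $\{x,y\}\times(h+A_e)$, where $e=xy\in E_j$.

Every block induces a complete bipartite graph. Its vertices can be listed as $x_1,\dots,x_n,y_1,\dots,y_n$ so that the *diagonal* edges $x_iy_i$ have one level and all its other edges have the next level.

**Lemma 5.** *In $G_j$, distinct blocks share at most one vertex in each part, and every 4-cycle lies in a block.*

*Proof.* Both claims are trivial for $G_0$. Assume them for $G_j$ and consider $G_{j+1}$.

A new block meets a copy in at most one vertex of each part. Distinct new blocks over the same edge are disjoint. For distinct $e,e'\in E_j$, a coset of $A_e$ meets a coset of $A_{e'}$ in at most one point. Together with the induction hypothesis, this proves the first claim.

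Take a 4-cycle with vertices $(x,h),(x',h')$ in one part and $(y,g),(y',g')$ in the other. Suppose $x\ne x'$ and $y\ne y'$. The four differences of second coordinates around the cycle sum to zero, and they belong to the spaces $A_e$ of four distinct edges. So they all vanish. The cycle then lies in a copy, and hence in a block.

If $x=x'$ and $y\ne y'$, then $h-h'\in A_{xy}\cap A_{xy'}=\{0\}$, so two vertices of the cycle coincide. This is impossible, as is the symmetric case. If $x=x'$ and $y=y'$, then $h\ne h'$ forces $xy\in E_j$, and the cycle lies in a new block. ∎

For a graph $G$ with levels and with parts $X,Y$, put
$$L_y:=\{x\in X\;;\;xy\text{ is an edge of even level}\},\qquad\mathcal L(G):=\{L_y\;;\;y\in Y\}.$$

**Lemma 6.** *Let $G$ be a disjoint union of graphs constructed above, possibly with different parameters. Then $\operatorname{Ldim}\mathcal L(G)\le3$.*

*Proof.* Lemma 5 holds for $G$. Write $\mathcal L=\mathcal L(G)$, and put $\mathcal L_b:=\{L_y\,;\,y\in b\cap Y\}$ for each block $b$.

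A point $x\in b\cap X$ belongs to $L_y$ for exactly one $y\in b\cap Y$, or for all but one. A point $x\in X\setminus b$ has at most one neighbour in $b$. Otherwise two such neighbours, together with $x$ and a vertex of $b\cap X$, would form a 4-cycle lying in a second block, contrary to Lemma 5. So every point has a side in $\mathcal L_b$ with at most one member, and $\operatorname{Ldim}\mathcal L_b\le1$.

Let $x\ne x'$. If they have at least two common neighbours, Lemma 5 puts all of these in the unique block containing $x$ and $x'$. Thus $\mathcal L[\{x,x'\}]$ either has at most one member or is included in some $\mathcal L_b$. In both cases its dimension is at most 1. It follows that $\operatorname{Ldim}\mathcal L[x]\le2$ for every $x$, and so $\operatorname{Ldim}\mathcal L\le3$. ∎

We next show that tests of rank at most $D$ cannot follow the alternation of levels. The first step is a standard branching argument, related to the Ramsey bound of [1, Sect. 5].

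**Lemma 7.** *Suppose $\operatorname{rk}_{\mathcal U}(W)\le D$. Let $p_1,\dots,p_n\in W$, and let each of $V_1,\dots,V_n$ be a union of at most $k$ tests. If $p_i\notin V_i$ for all $i$, and $p_{i'}\in V_i$ for all $i<i'$, then $n\le(k+1)^D$.*

*Proof.* The points $p_2,\dots,p_n$ are covered by at most $k$ nonempty sets $W\cap U$ with $p_1\notin U$. Each has smaller rank than $W$. For $D=0$ this gives $n\le1$. For $D>0$, induction applied to the corresponding subsequences gives $n\le1+k(k+1)^{D-1}\le(k+1)^D$. ∎

**Lemma 8.** *Suppose $\operatorname{rk}_{\mathcal U}(I)\le D$. Assign to each $x\in X_j$ a set $\mathcal U_x$ of at most $k$ tests, and to each $y\in Y_j$ a point $p_y\in I$. Put*
$$c(x,y):=\{U\in\mathcal U_x\;;\;p_y\in U\}.$$
*Then there are $x\in X_j$ and $y_0,\dots,y_j\in Y_j$ such that each $xy_i$ is an edge of level $i$, and*
$$c(x,y_0)\supseteq c(x,y_1)\supseteq\dots\supseteq c(x,y_j).$$

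*Proof.* The case $j=0$ is trivial. Assume the statement for $G_j$, and take an assignment on $G_{j+1}$.

Consider a new block with diagonal edges $x_1y_1,\dots,x_qy_q$. Call $x_iy_i$ *bad* if no $i'\ne i$ satisfies $c(x_i,y_{i'})\subseteq c(x_i,y_i)$. Put
$$V_i:=\bigcup\bigl(\mathcal U_{x_i}\setminus c(x_i,y_i)\bigr).$$
Then $p_{y_i}\notin V_i$. If $x_iy_i$ is bad, then $p_{y_{i'}}\in V_i$ for every $i'\ne i$. By Lemma 7, the block has at most $\kappa$ bad edges.

Every edge of level $j$ in $G_{j+1}$ is diagonal in exactly one new block. There are $q^3\cdot\#E_j$ new blocks, so by (2) there are fewer than $q^4$ bad edges. Hence one of the $q^4$ disjoint copies of $G_j$ has no bad edge.

Apply the induction hypothesis to this copy, obtaining $x,y_0,\dots,y_j$. Since $xy_j$ is not bad, its new block contains an edge $xy_{j+1}$ of level $j+1$ with $c(x,y_{j+1})\subseteq c(x,y_j)$. ∎

*Proof of Theorem 4.* Put $\mathcal G_{k,D}:=\mathcal L(G_{k+1})$. Its dimension is at most 3 by Lemma 6.

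Suppose it is $k$-generated by a family $\mathcal U$ of rank at most $D$. Let $\mathcal U_x$ consist of the tests used for the point $x$, and put $p_y:=L_y$. For fixed $x$, the set $c(x,y)$ then determines whether $x\in L_y$. In the chain given by Lemma 8, we have $x\in L_{y_i}$ iff $i$ is even. So all $k+1$ inclusions are strict, which contradicts $\#\mathcal U_x\le k$. Proposition 2 now gives $\delta_k(\mathcal G_{k,D})>D$.

Let $N_j:=\#X_j=\#Y_j$. Since $\#E_j\le N_j^2$, inequality (2) gives $N_{j+1}\le N_j(2\kappa N_j^2)^4$. Hence $2\kappa N_{j+1}\le(2\kappa N_j)^9$. With $N_0=1$, we obtain $N_{k+1}\le(2\kappa)^{9^{k+1}}$. ∎

**Corollary 2.** *Let $\mathcal G:=\bigcup_{n\ge1}\mathcal G_{n,n}$, with the underlying sets made disjoint. Then $\operatorname{Ldim}\mathcal G=3$ and $\delta(\mathcal G)=\omega$. There are no $p\in\mathbb N$ and set system $\mathcal N$ of finite order type such that every member of $\mathcal G$ is a Boolean combination of $p$ members of $\mathcal N$.*

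*Proof.* Lemma 6 gives dimension at most 3, and Theorem 4 gives $\delta(\mathcal G)\ge\omega$. Both are equalities by Theorem 1(1).

Suppose that each $L\in\mathcal G$ is $f_L(N_1(L),\dots,N_p(L))$, where $f_L$ is a Boolean function and $N_i(L)\in\mathcal N$. Take the tests $\{L\,;\,x\in N_i(L)\}$ and the finitely many tests $\{L\,;\,f_L=f\}$. They $(p+2^{2^p})$-generate $\mathcal G$, and their rank is finite by Remark 1 and Lemma 2. This contradicts $\delta(\mathcal G)=\omega$. ∎

The upper bound of Theorem 2 uses the familiar fact that random matrices have only small triangular submatrices (cf. [4]).

*Proof of Theorem 2.* For each point $x$, choose $U_x\subseteq\mathcal L$ uniformly and independently, and put $V_x:=U_x\,\triangle\,\mathcal L[x]$. The families $(U_x)_x$ and $(V_x)_x$ have the same distribution, and together they 2-generate $\mathcal L$.

Let $t:=\lceil2\log_2(N\cdot\#\mathcal L)\rceil+3$. If the first family has rank at least $t$, there are distinct points $x_1,\dots,x_t$ and distinct members $L_1,\dots,L_t$ with $L_j\in U_{x_i}$ for $i<j$ and $L_j\notin U_{x_j}$. The probability of this is at most
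$$(N\cdot\#\mathcal L)^t\,2^{-t(t+1)/2}\le4^{-t}<1/2.$$
So for some choice both families have rank at most $t-1$. By Lemma 2(2),
$$\delta_2(\mathcal L)\le2t-2\le4\log_2(N\cdot\#\mathcal L)+6.$$
For fixed dimension this is $O(\log N)$, by Proposition 1.

For the lower bound, let $N$ be large and apply Theorem 4 with
$$D=\left\lfloor\frac{9^{-(k+1)}\log_2N-1}{\log_2(k+1)}\right\rfloor,$$
adding unused points if necessary. ∎

## 6. The order types needed for substituted set systems

We now add up lower bounds by attaching a copy of one set system to every member of another.

**Definition 4.** For $\mathcal A\subseteq P(X)$ and $\mathcal B\subseteq P(Y)$, the *substitution* $\mathcal A*\mathcal B$ is the following system over the disjoint union of $X$ and $\mathcal A\times Y$:
$$\mathcal A*\mathcal B:=\{A\cup(\{A\}\times B)\;;\;A\in\mathcal A,\ B\in\mathcal B\}.$$
The members with a given $A$ form the *fibre* $\mathcal F_A$, which is a copy of $\mathcal B$.

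**Lemma 9.** *If $\mathcal A$ and $\mathcal B$ have finite dimension, then $\operatorname{Ldim}(\mathcal A*\mathcal B)\le\operatorname{Ldim}\mathcal A+\operatorname{Ldim}\mathcal B$.*

*Proof.* Call the two dimensions $a$ and $b$, and use induction on $a$. If $a=0$, there is only one fibre. Let $a\ge1$. It suffices to find, for each point, a side of dimension at most $a-1+b$.

A point of $X$ has a side that is empty or of the form $\mathcal A'*\mathcal B$ with $\operatorname{Ldim}\mathcal A'\le a-1$, so the induction hypothesis applies. The members containing a point $(A,y)$ lie in $\mathcal F_A$, which has dimension $b$. ∎

The induction for the lower bound needs a property that survives finite partitions.

**Definition 5.** A set system $\mathcal A$ is *$\alpha$-hard* if, for every $k$ and every $\mathcal U$ that $k$-generates $\mathcal A$, each finite cover of $\mathcal A$ by nonempty subsets has a member $W$ with $\operatorname{rk}_{\mathcal U}(W)\ge\alpha$.

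By Proposition 2, an $\alpha$-hard system has $\delta\ge\alpha$.

**Example 1.**

1. Every set system is 0-hard.
2. $\mathit{Singl}$ is 1-hard. Some set in a finite cover contains two members, and some test must separate them.
3. The system $\mathcal G$ is $\omega$-hard. Otherwise Lemma 2(3) would make $\delta(\mathcal G)$ finite, contrary to Corollary 2.

**Lemma 10.** *If $\mathcal A$ is $\alpha$-hard and $\mathcal B$ is $\beta$-hard, then $\mathcal A*\mathcal B$ is $(\beta+\alpha)$-hard.*

*Proof.* Let $\mathcal U$ $k$-generate $\mathcal A*\mathcal B$. Its traces on a fibre $k$-generate that copy of $\mathcal B$. So $\mathcal F_A$ is not a finite union of sets of rank less than $\beta$. Choose an ultrafilter $\mathfrak p_A$ on $\mathcal F_A$ containing the complements of all such subsets. Every member of $\mathfrak p_A$ then has rank at least $\beta$.

For $W\subseteq\mathcal A*\mathcal B$, put
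$$W^\flat:=\{A\in\mathcal A\;;\;W\cap\mathcal F_A\in\mathfrak p_A\}.$$
The map $W\mapsto W^\flat$ is a homomorphism of Boolean algebras. For $x\in X$, it sends $(\mathcal A*\mathcal B)[x]$ to $\mathcal A[x]$. Hence $\mathcal U^\flat:=\{U^\flat\,;\,U\in\mathcal U\}$ $k$-generates $\mathcal A$.

We claim that, whenever $W^\flat\ne\emptyset$,
$$\operatorname{rk}_{\mathcal U^\flat}(W^\flat)\ge\gamma\quad\Longrightarrow\quad\operatorname{rk}_{\mathcal U}(W)\ge\beta+\gamma.\tag{3}$$
For $\gamma=0$, this holds because $W$ includes a member of some $\mathfrak p_A$. Let $\gamma>0$ and use induction. For each $\gamma'<\gamma$, some $U^\flat$ cuts $W^\flat$ and leaves a set $(W\cap U)^\flat$ of rank at least $\gamma'$. Then $U$ cuts $W$, so $\operatorname{rk}_{\mathcal U}(W)\ge\beta+\gamma'+1$. Taking the supremum over $\gamma'$ proves (3).

If $W_1,\dots,W_p$ cover $\mathcal A*\mathcal B$, then the nonempty sets $W_i^\flat$ cover $\mathcal A$. One of them has rank at least $\alpha$, and (3) finishes the proof. ∎

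*Proof of Theorem 1(2).* Put $\mathcal H_0:=\{\emptyset\}$, and
$$\mathcal H_{3m+1}:=\mathit{Singl}*\mathcal H_{3m},\qquad\mathcal H_{3m+2}:=\mathit{Singl}*\mathcal H_{3m+1},\qquad\mathcal H_{3m+3}:=\mathcal G*\mathcal H_{3m}.$$
These are countable systems over countable sets. For $d=3m+r$, Lemma 9 gives $\operatorname{Ldim}\mathcal H_d\le d$. By Example 1 and Lemma 10, the system $\mathcal H_d$ is $(\omega\cdot m+r)$-hard, so $\delta(\mathcal H_d)\ge\omega\cdot m+r$. Theorem 1(1) shows that both inequalities are equalities. ∎

## Appendix A. The number of queries

*Proof of Theorem 3.* We prove the upper bound by induction on $d$. The case $d=0$ is trivial. For $d\ge1$, apply Lemma 4 with $s=0$. The pieces are singletons, so every $T_x$ is finite. The finite subsets of $\mathcal L$ form a family of tests of rank at most $\omega$, and
$$\mathcal L[x]=T_x\,\triangle\,\{L\,;\,x\in\rho(L)\}.$$
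By the induction hypothesis and Lemma 2(1), the second set needs at most $d-1$ tests from a family of rank at most $\omega\cdot(d-1)$. Lemma 2(2) gives $\delta_d(\mathcal L)\le\omega\cdot d$.

For the lower bound, let $\sigma$ range over the sequences of natural numbers of length at most $d$. Put
$$P_\sigma:=\{\tau\in\mathbb N^d\;;\;\text{the longest common prefix of $\sigma$ and $\tau$ has odd length}\},$$
and let $\mathcal P_d$ consist of all the $P_\sigma$.

The system $\mathcal P_0$ has one member. Let $d\ge1$. If $P_\sigma$ contains a point $\tau$ with first entry $n$, then $\sigma$ begins with $n$. The sets $P_\sigma$ with $\sigma$ beginning with $n$ contain only points beginning with $n$. On those points they form a copy of the elementwise complement of $\mathcal P_{d-1}$. By induction, $\operatorname{Ldim}\mathcal P_d[\tau]\le d-1$ for every $\tau$, so $\operatorname{Ldim}\mathcal P_d\le d$.

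Suppose $\mathcal P_d\subseteq\mathfrak O[\mathcal M]$, where $\mathcal M$ is a closed FESS and $\mathfrak O$ is a $k$-query function. For $\sigma$ of length $d$, choose $M_\sigma\in\mathcal M$ with $\mathfrak O(M_\sigma)=P_\sigma$. For shorter $\sigma$, working downwards in length, let $M_\sigma$ be a cluster point of $(M_{\sigma n})_{n\in\mathbb N}$ in the compact space $\mathcal M$. Since $P_{\sigma n}$ converges to $P_\sigma$, continuity gives $\mathfrak O(M_\sigma)=P_\sigma$.

By Lemma 1, the members including $M_\sigma$ form a neighbourhood of $M_\sigma$ in $\mathcal M$. So $M_\sigma\subseteq M_{\sigma n}$ for some $n$. Starting from the empty sequence, we obtain $\tau\in\mathbb N^d$ whose prefixes $\tau|i$ satisfy
$$M_{\tau|0}\subseteq M_{\tau|1}\subseteq\dots\subseteq M_{\tau|d}.$$
Now $\tau\in P_{\tau|i}$ iff $i$ is odd. The formula $B_\tau$ therefore changes its value at each of the $d$ steps of this chain. Each step must make a new variable of $B_\tau$ true, so $k\ge d$. ∎

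## References

[1] Y. Akama, Set systems: order types, continuous nondeterministic deformations, and quasi-orders, *Theoret. Comput. Sci.* 412 (2011), 6235–6251.

[2] Y. Akama, A new order theory of set systems and better quasi-orderings, *Progress in Informatics* 9 (2012), 9–18.

[3] N. Alon, A. Beimel, S. Moran and U. Stemmer, Closure properties for private classification and online prediction, *Proc. COLT*, 2020.

[4] O. Alrabiah and V. Guruswami, Visible rank and codes with locality, arXiv:2108.12687.

[5] S. Ben-David, D. Pál and S. Shalev-Shwartz, Agnostic online learning, *Proc. COLT*, 2009.

[6] H. Chase and J. Freitag, Model theory and machine learning, arXiv:1801.06566.

[7] A. Chernikov and A. Mennen, Semi-equational theories, arXiv:2204.13790.

[8] D. Helmbold, R. Sloan and M. K. Warmuth, Learning nested differences of intersection-closed concept classes, *Machine Learning* 5 (1990), 165–196.

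[9] E. Hrushovski and G. Srour, On stable non-equational theories, unpublished manuscript, 1989. See the accounts in [7, 11].

[10] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Machine Learning* 2 (1988), 285–318.

[11] A. Martin-Pizarro and M. Ziegler, Trois couleurs: a new non-equational theory, arXiv:1905.08294.

[12] S. Moran and C. Yan, Nearly linear private learning of Littlestone classes, arXiv:2610.23160.

[13] T. Motoki, T. Shinohara and K. Wright, The correct definition of finite elasticity: corrigendum to identification of unions, *Proc. COLT*, 1991.

[14] I. Müller and R. Sklinos, Nonequational stable groups, arXiv:1703.04169.

[15] J. Nešetřil and V. Rödl, Simple proof of the existence of restricted Ramsey graphs by means of a partite construction, *Combinatorica* 1 (1981), 199–202.

[16] N. Sauer, On the density of families of sets, *J. Combin. Theory Ser. A* 13 (1972), 145–147.

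[17] K. Wright, Identification of unions of languages drawn from an identifiable class, *Proc. COLT*, 1989.
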